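# Existence of KKT Solutions for Smoothed Linear MPCCs Is ∃ℝ-Complete for the Sigmoid and Undecidable over All Smoothing Functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study whether the subproblems of a smoothing method for mathematical programs with complementarity constraints (MPCC) have KKT solutions for all small values of the parameter. We prove that no algorithm decides whether this is so for every smoothing function. The result holds already for the constraints $0\le x\perp Mx\ge0$ with a rational $R_0$-matrix of fixed order, and also for cubic objectives under MPCC-LICQ. It persists if only small smooth perturbations of the integral of the sigmoid function are admitted. For one fixed smoothing function that is $C^3$ near the origin and has positive curvature there, the question is hard for the existential theory of the reals. For the sigmoid integral and rational linear data it is complete for that class. For the sigmoid integral and rational affine constraints we also give a convergence theorem without constraint qualifications: the smoothed feasible sets are eventually empty or converge at a linear rate to a finite union of polyhedra. This union can be smaller than the original feasible set, and limits of KKT solutions need not be weakly stationary under MPCC-ACQ.

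**Key words:** *complementarity constraints, smoothing method, KKT solution, undecidability, existential theory of the reals, tropical limit*

**Mathematics Subject Classification:** *90C33, 90C60, 03D35, 14P10*

## 1 Introduction

Consider the mathematical program with complementarity constraints

$$\min f(x)\quad\text{s.t.}\quad g(x)\le0,\quad h(x)=0,\quad 0\le G(x)\perp H(x)\ge0,\tag{1.1}$$

where all functions are continuously differentiable on $\mathbb R^n$ and $G,H$ have $l$ components. We call (1.1) *linear* if all five functions are affine, and *rational* if their coefficients are rational. Such programs model bilevel and equilibrium problems (see [18]).

A smoothing method replaces $\min\{G_i,H_i\}=G_i-[G_i-H_i]_+=0$ by

$$\Phi_i(x,\alpha):=G_i(x)-\alpha\,p\!\left(\frac{G_i(x)-H_i(x)}{\alpha}\right)=0,\tag{1.2}$$

where $p$ is a smooth approximation of $[z]_+=\max\{z,0\}$, and lets $\alpha\downarrow0$. The feasible sets in [10, 12] correspond to

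$$p_c(z)=\tfrac12\big(z+\sqrt{z^2+4}\big).$$

Those in [6, 15] correspond to the integral of the sigmoid function,

$$p_s(z)=\ln(1+e^z).$$

Whole classes of functions $p$ are treated in [9, 21].

Convergence theorems for these methods usually start from a given sequence of KKT solutions of the subproblems. He, Shen and Zhang [15] asked which assumptions on (1.1) make such solutions exist. They also asked whether their convergence results survive under MPCC-ACQ.

Several sufficient conditions for existence are known. They include a strongly monotone lower level [10], hypotheses of $P_0$ and $R_0$ type for complementarity problems [8], and MPCC-LICQ with nondegeneracy [7, 17]. Theorem 4.1(ii) of [15] asserts existence under MPCC-LICQ, weak stationarity and a second-order condition, but these hypotheses do not suffice (Remark 2.4).

This paper concerns conditions that are both necessary and sufficient. The results are as follows.

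1. **All smoothing functions.** It is undecidable whether the subproblems of a rational linear MPCC have KKT solutions for every smoothing function and all small $\alpha$. Every algorithmically checkable sufficient condition therefore misses some problem. The same holds for cubic objectives under MPCC-LICQ. It is also undecidable whether the optimal values of the subproblems of a rational linear MPCC converge to the true value for every smoothing function (Theorem 5.2 and Corollary 5.3).
2. **One smoothing function.** If $p$ is $C^3$ near $0$ and $p''(0)>0$, the existence question is $\exists\mathbb R$-hard. For $p_s$ and rational linear problems it is $\exists\mathbb R$-complete (Theorem 4.3).
3. **The limit of sigmoid smoothing.** For $p_s$ and rational affine constraints, the smoothed feasible sets are eventually empty or lie within Hausdorff distance $O(\alpha)$ of a fixed finite union of polyhedra. Every limit of KKT solutions is critical on the affine hull of one of these polyhedra (Theorem 3.2). The question about MPCC-ACQ has a negative answer (Example 3.4).

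The closest undecidability result that we know is due to Franek and Krčál [11]. It concerns zeros of all continuous perturbations of a piecewise linear map and rests on homotopy theory. Here only one convex function of one variable varies, and all constraints share it. We use that function to store the run of a counter machine. Encoding machines by unary predicates over linear arithmetic is a known technique [14, 16].

Our hardness proof adapts the small-scale Taylor argument of Miltzow and Schmiermann [19]. Polyhedrality of logarithmic limits of semialgebraic sets is due to Alessandrini [2], and a linear rate for families of polyhedra appears in [3]. The use of resolution of singularities for such limits is standard in tropical geometry [13].

Section 2 contains definitions and a sufficient condition for existence. Section 3 gives the convergence analysis. Sections 4 and 5 treat existence for one and for all smoothing functions, and Section 6 concludes.

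## 2 Preliminaries and the Smooth Subproblem

Let $\mathcal F$ be the feasible set of (1.1). For $\bar x\in\mathcal F$, let $\Theta$ collect $h$ and those $G_i$ and $H_i$ that vanish at $\bar x$.

- MPCC-LICQ means that the gradients of $\Theta$ and of the active $g_i$ are linearly independent.
- MPCC-MFCQ means that the system $g\le0$, $\Theta=0$ satisfies the Mangasarian–Fromovitz condition.
- MPCC-ACQ means that the tangent cone to $\mathcal F$ equals the cone obtained by linearizing all functions and keeping complementarity. It holds whenever the constraints are affine.

The point $\bar x$ is W-stationary if it is a KKT point of $\min\{f:g\le0,\ \Theta=0\}$. The notions of C-, M- and S-stationarity all imply W-stationarity.

**Definition 2.1.** A *smoothing function* is a strictly convex $C^1$ function $p:\mathbb R\to\mathbb R$ with $p(z)-p(-z)=z$ and $p(z)\to0$ as $z\to-\infty$.

This includes $p_c$, $p_s$ and all functions of [9] generated by positive even densities. The derivative $p'$ increases from $0$ to $1$, and

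$$0<p(z)-[z]_+=p(-|z|)\le p(0).\tag{2.1}$$

The *subproblem* is

$$\min f(x)\quad\text{s.t.}\quad g(x)\le0,\quad h(x)=0,\quad\Phi(x,\alpha)=0,\tag{2.2}$$

and its feasible set is denoted by $\mathcal F_\alpha$. By (2.1), limits of points of $\mathcal F_\alpha$ as $\alpha\downarrow0$ belong to $\mathcal F$. Moreover,

$$\Phi_i(x,\alpha)=0\iff(G_i(x),H_i(x))=\alpha\,(p(z),p(-z))\ \text{ for some }z\in\mathbb R.\tag{2.3}$$

Replacing $p(z)$ by $p(cz)/c$, with $c>0$, only replaces $\alpha$ by $\alpha/c$. We may therefore normalize $p(0)=1$ when convenient.

**Definition 2.2.** Problem (1.1) has *property* (E) *for* $p$ if (2.2) has a KKT solution for all sufficiently small $\alpha>0$.

The following sufficient condition is obtained by standard arguments. It marks the boundary of the negative results below.

**Proposition 2.3.** *If MPCC-MFCQ holds at a strict local minimizer $\bar x$, then for every smoothing function and all small $\alpha$ there are KKT solutions $x_\alpha$ of (2.2) with $x_\alpha\to\bar x$.*

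*Proof.* MPCC-MFCQ gives points $y$ arbitrarily near $\bar x$ with $\Theta(y)=0$, $g(y)<0$ and $\Theta'(y)$ surjective. Fix one, and let $\sigma$ be a continuous local right inverse of $\Theta$ with $\sigma(0)=y$. Impose $h=0$ and

- $G_i=H_i=\alpha p(0)$ if $G_i(\bar x)=H_i(\bar x)=0$;
- $G_i=\alpha p((G_i-H_i)/\alpha)$ if $H_i(\bar x)>0$;
- $H_i=\alpha p((H_i-G_i)/\alpha)$ if $G_i(\bar x)>0$.

These equations imply $\Phi=0$. They have the form $\Theta(x)=r_\alpha(x)$, where $\|r_\alpha\|_\infty\le\alpha p(0)$ near $y$. Brouwer's theorem, applied to $r_\alpha\circ\sigma$, gives solutions tending to $y$. Hence $\operatorname{dist}(\bar x,\mathcal F_\alpha)\to0$. Minimizers $x_\alpha$ of $f$ over the part of $\mathcal F_\alpha$ in a small closed ball around $\bar x$ therefore exist and tend to $\bar x$.

Each $\nabla\Phi_i(x_\alpha,\alpha)$ is a convex combination of $\nabla G_i(x_\alpha)$ and $\nabla H_i(x_\alpha)$. The weight of a function that is positive at $\bar x$ tends to zero. If the Mangasarian–Fromovitz condition failed at $x_\alpha$ along a sequence, normalizing the dependence and passing to the limit would contradict MPCC-MFCQ. Thus $x_\alpha$ is a KKT solution for small $\alpha$. □

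**Remark 2.4.** The problem $\min\{x_1+x_3^2:0\le x_1\perp x_2\ge0\}$ satisfies the hypotheses of [15, Theorem 4.1] at the origin. By (2.3), its subproblem minimizes $\alpha p(z)+x_3^2$, which has no critical point.

The class $\exists\mathbb R$ consists of the decision problems that reduce in polynomial time to the solvability over $\mathbb R$ of integer polynomial equations and inequalities. It lies between NP and PSPACE. We use the following consequence of effective quantifier elimination [4, Theorem 14.16] and Cauchy's root bound.

**Lemma 2.5.** *There is an integer $\kappa$ with the following property. If $W\subset\mathbb R$ is defined by an existential formula of length $L\ge2$ in integer polynomials of degree at most two, then $(0,2^{-2^{L^\kappa}}]$ is contained in $W$ or is disjoint from $W$.*

## 3 Convergence Analysis for the Sigmoid

In this section $p=p_s$, and $g,h,G,H$ are affine with rational coefficients. Then

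$$\Phi_i(x,\alpha)=-\alpha\ln\big(e^{-G_i(x)/\alpha}+e^{-H_i(x)/\alpha}\big).$$

Let $N$ be a common denominator of the coefficients, and put $u_j=e^{-x_j/(N\alpha)}$ and $t=e^{-1/(N\alpha)}$. For each constraint function $\ell$, the quantity $e^{-\ell(x)/\alpha}$ is a Laurent monomial $m_\ell(u,t)$. The constraints of (2.2) become

$$m_{g_i}\ge1,\qquad m_{h_i}=1,\qquad m_{G_i}+m_{H_i}=1.\tag{3.1}$$

On this set,

$$\nabla_x\Phi_i=m_{G_i}\nabla G_i+m_{H_i}\nabla H_i.\tag{3.2}$$

We need two results of [5, Theorem 0.1 and Corollary 4.9]. First, a compact semialgebraic set is the image of a compact real analytic manifold under an analytic map. Second, let an analytic function on a manifold vanish identically on no component. After composition with a proper surjective analytic map from another manifold, it is locally a monomial times a nonvanishing analytic function.

**Lemma 3.1.** *Let $Y$ be a semialgebraic, relatively closed subset of $(0,\infty)^k$. Then $-\ln Y$, taken componentwise, is the union of the images of finitely many maps*

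$$(w,y)\mapsto Aw+b(e^{-w},y),\qquad w\in\mathbb R^r_+,\quad y\in[-1,1]^d,$$

*where $A$ is an integer matrix and $b$ is analytic near $[0,1]^r\times[-1,1]^d$.*

*Proof.* Map $Y$ into $(0,1)^k$ by $u_i\mapsto u_i/(1+u_i)$, and let $X$ be the closure of the image. Since $Y$ is relatively closed, the image equals $X\cap(0,1)^k$.

Write $X$ as the image of a compact analytic manifold under an analytic map $\varphi$, and put $F=\prod_i\varphi_i(1-\varphi_i)$. Components on which $F\equiv0$ contribute no point of $Y$ and can be discarded. By the second quoted result, we may assume that $F$ is locally a monomial times a unit. By unique factorization of convergent power series, so is every $\varphi_i$ and every $1-\varphi_i$.

Cover the manifold by finitely many closed coordinate boxes, each scaled to a product of intervals $[-1,1]$, near which these representations hold. A point of a box corresponds to a point of $Y$ exactly when the coordinates occurring in the monomial of $F$ are nonzero. Fix their signs, write them as $\pm e^{-w_j}$, and call the other coordinates $y$. Then $-\ln(\varphi_i/(1-\varphi_i))$ has the stated form. □

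**Theorem 3.2.** *Let $p=p_s$ and let the constraints be affine and rational. There is a finite family $\mathcal Q$ of nonempty rational polyhedra, depending only on the constraints, whose union $\mathcal T$ lies in $\mathcal F$ and has the following properties.*

(i) *If $\mathcal T=\emptyset$, then $\mathcal F_\alpha=\emptyset$ for all small $\alpha$. Otherwise there is a constant $C$ such that the Hausdorff distance between $\mathcal F_\alpha$ and $\mathcal T$ is at most $C\alpha$ for all small $\alpha$.*

(ii) *Let $f$ be continuously differentiable, let $x_k$ be a KKT solution of (2.2) for $\alpha_k\downarrow0$, and let $x_k\to\bar x$. Then there is $Q\in\mathcal Q$ with $\bar x\in Q$ and $\nabla f(\bar x)^T(x-\bar x)=0$ for all $x\in Q$.*

*Proof.* Apply Lemma 3.1 to the set of positive $(u,t)$ satisfying (3.1) and $t\le1$, and multiply by $N$. This gives finitely many maps

$$\Lambda(w,y)=\big(Aw+b,\ c^Tw+b_0\big)\in\mathbb R^n\times\mathbb R_+,$$

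with $A,c$ integral and $\|b\|,|b_0|\le C_0$. For $\tau>0$, the point $(\tau x,\tau)$ lies in the image of one of them if and only if $x\in\mathcal F_{1/\tau}$.

The last component of $\Lambda$ is nonnegative, so $c\ge0$. For $\tau>C_0$ only maps with $c\ne0$ contribute, and we discard the others. Let $\mathcal Q$ consist of the nonempty sets

$$Q_{\Lambda,J}=\{Aw:\ w\ge0,\ c^Tw=1,\ w_j=0\text{ for }j\notin J\}.$$

(i) The nonzero entries of $c$ are at least $1$. Hence, for any $w\ge0$ and $\sigma\ge0$, there is $w'\ge0$ with

$$c^Tw'=\sigma,\qquad\|w'-w\|_1\le|\sigma-c^Tw|.\tag{3.3}$$

Let $\tau=1/\alpha>C_0$. If $x\in\mathcal F_\alpha$, write $(\tau x,\tau)=\Lambda(w,y)$ and use (3.3) with $\sigma=\tau$. Then $Aw'/\tau\in\mathcal T$ and $\|x-Aw'/\tau\|\le C\alpha$.

Conversely, a point of $\mathcal T$ has the form $Aw/\tau$ with $w\ge0$ and $c^Tw=\tau$. Use (3.3) with $\sigma=\tau\pm C_0$ to obtain $w^\pm$. By continuity, the last component of $\Lambda(\cdot,0)$ equals $\tau$ somewhere on the segment $[w^-,w^+]$. This gives a point of $\mathcal F_\alpha$ within $C\alpha$ of $Aw/\tau$. Assertion (i) follows, and so does $\mathcal T\subset\mathcal F$.

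(ii) Put $\tau_k=1/\alpha_k$. Along a subsequence, $(\tau_kx_k,\tau_k)=\Lambda(w^k,y^k)$ for a single map $\Lambda$, where $w^k_j\to\infty$ for $j$ in a set $J$ and the other $w_j^k$ are bounded. Dividing by $\tau_k$ shows that $(\bar x,1)$ lies in the closed cone generated by the columns $(A_j,c_j)$, $j\in J$. Hence $\bar x\in Q_{\Lambda,J}$ and $c_J\neq0$.

The derivatives of $b$ and $b_0$ with respect to $w_j$ are $O(e^{-w_j})$. The Jacobian of $\Lambda$ with respect to $w_J$ at $(w^k,y^k)$ therefore tends to the matrix with blocks $A_J$ and $c_J^T$. Given $v$ with $c_J^Tv=0$, choose $v_k\to v$ annihilated by the last row of this Jacobian.

The implicit function theorem gives a two-sided $C^1$ curve through $w^k$, with velocity $v_k$, on which the last component of $\Lambda$ equals $\tau_k$. Its image gives a curve in $\mathcal F_{\alpha_k}$ through $x_k$ with velocity $\alpha_kd_k$, where $d_k\to A_Jv$. Since the curve is two-sided, $d_k$ is orthogonal to the gradients of all active constraints. The KKT condition yields $\nabla f(x_k)^Td_k=0$, and so $\nabla f(\bar x)^TA_Jv=0$. Every difference of two points of $Q_{\Lambda,J}$ has the form $A_Jv$ with $c_J^Tv=0$. □

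**Remark 3.3.** If $f$ is Lipschitz and $\inf_{\mathcal T}f$ is finite, the optimal value of (2.2) is $\inf_{\mathcal T}f+O(\alpha)$. Thus global solution of the sigmoid subproblems minimizes $f$ over $\mathcal T$ in the limit. The next example shows that $\mathcal T$ can differ from $\mathcal F$.

**Example 3.4.** Consider

$$\min x_1-x_2\quad\text{s.t.}\quad x_2\le2,\quad0\le x_1\perp x_3\ge0,\quad0\le x_2\perp x_3\ge0.$$

MPCC-ACQ holds everywhere. The smoothed constraints force $x_1=x_2$. By (3.2), $\nabla f$ is a multiple of $\nabla\Phi_1-\nabla\Phi_2$, so every point of $\mathcal F_\alpha$ is a KKT solution and a global minimizer. The points with $x_1=x_2=1$ converge to $(1,1,0)$. There the only active gradient is $(0,0,1)$, so the limit is not W-stationary.

**Example 3.5.** The rate in Theorem 3.2 fails for $p_c$, for which (1.2) means $G_i,H_i>0$ and $G_iH_i=\alpha^2$. In the variables $a,u,v,w,x$, take the five pairs

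$$(a,a),\quad(a+u,v),\quad(a-u,w),\quad(x,u),\quad(1,v+w-2a).$$

The first four give $a=\alpha$ and $v+w-2a=2\alpha^3/(x^2-\alpha^2)$. The fifth gives $x=\sqrt{2\alpha+\alpha^2}$. Thus $\mathcal F_\alpha$ is one point, which tends to the origin at the rate $\sqrt\alpha$.

## 4 KKT Solutions for One Smoothing Function

A square matrix $M$ is an $R_0$-matrix if $0\le x\perp Mx\ge0$ implies $x=0$. We call $M$ *$p$-solvable* if

$$p(-z)=Mp(z)\tag{4.1}$$

for some vector $z$, where $p$ acts componentwise. This property is unchanged by the normalization $p(0)=1$.

With $M$ we associate three problems, in which $a,b\in\mathbb R^2$ and $v,w\in\mathbb R$:

$$\min 0\quad\text{s.t.}\quad0\le x\perp Mx\ge0;\tag{4.2}$$

$$\min\ b_1\|y-Mx\|_2^2+a_2+b_2+w^2\quad\text{s.t.}\quad0\le x\perp y\ge0,\quad0\le a\perp b\ge0;\tag{4.3}$$

$$\begin{aligned}\min\ v\quad\text{s.t.}\quad&\|y-Mx\|_\infty\le v,\quad0\le x\perp y\ge0,\\&0\le w+1\perp w-1\ge0,\quad0\le w+2v-1\perp w-2v+1\ge0.\end{aligned}\tag{4.4}$$

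If $M$ is an $R_0$-matrix, the origin is the only feasible point of (4.2), hence a strict minimizer. In (4.3), MPCC-LICQ holds everywhere, and the origin is a global minimizer satisfying all hypotheses of [15, Theorem 4.1]. Each of these problems thus retains one of the two assumptions of Proposition 2.3. Problem (4.4) is linear and has optimal value $0$.

**Lemma 4.1.** *Let $p$ be a smoothing function.*

(i) *If $M$ is $p$-solvable, then for every $\alpha>0$ the subproblems of (4.2) and (4.3) have global minimizers of norm $O(\alpha)$ that are KKT solutions. The subproblem of (4.4) has optimal value $0$.*

(ii) *If $M$ is not $p$-solvable, then the subproblems of (4.2) and (4.3) have no KKT solution for any $\alpha>0$. The subproblem of (4.4) has optimal value $1$ for all small $\alpha$.*

*Proof.* By (2.3), the smoothed feasible points of (4.2) are the vectors $\alpha p(z)$ with $z$ solving (4.1). Each is a KKT solution with zero multipliers.

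The smoothed feasible set of (4.3) is parametrized by

$$(x,y)=\alpha(p(z),p(-z)),\qquad(a,b)=\alpha(p(\zeta),p(-\zeta)),\qquad w\in\mathbb R,$$

and its constraint gradients are independent. The KKT solutions are therefore the critical points of the objective as a function of $(z,\zeta,w)$. Since $p'>0$, the derivative in $\zeta_1$ vanishes only if (4.1) holds. If (4.1) holds, then $\zeta=0$ and $w=0$ give a global minimizer.

For (4.4), let $\psi(s)=\alpha p(2s/\alpha)-s$. This function is even and strictly convex. The last two smoothed pairs say that $\psi(1)=w=\psi(2v-1)$, so $v\in\{0,1\}$. The value $v=0$ is feasible exactly when (4.1) is solvable. For small $\alpha$, the value $v=1$ is feasible with all $x_i=y_i=\alpha p(0)$. □

We next show that (4.1) can express arbitrary piecewise linear relations among values of $p$. A *term* is a straight-line program with inputs $t_1,\dots,t_d$, $d\ge1$, and the constant $1$. Its operations are rational linear combination, $p(\cdot)$ and $|\cdot|$. Finite maxima and minima are thus available. We write $T_p$ for the function computed by a term $T$.

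**Lemma 4.2.** *From a term $T$ one can compute in polynomial time a rational $R_0$-matrix $M$ such that, for every smoothing function with $p(0)=1$,*

$$M\text{ is }p\text{-solvable}\iff T_p\text{ has a zero in }[0,1]^d.$$

*If a rational parameter $s$ enters $T$ only through the constant $s\cdot1$, then $M=M_0+sM_1$ with fixed rational matrices $M_0,M_1$.*

*Proof.* Read the constant $1$ as $p(0)$. We follow the construction both for smoothing functions and for $p=[\cdot]_+$. In either case,

$$S(t)=p(t)+p(-t)-2p(0)\tag{4.5}$$

is even and restricts to an increasing bijection of $[0,\infty)$.

*Step 1: removing absolute values.* Replace the output of each operation $|u|$ by a new input $v$. With another new input $w$, impose

$$S(v)=S(u),\qquad v=S(w).$$

These equations can be satisfied exactly when $v=|u|$. With further inputs $w_i,w_i'$, impose also

$$t_i=S(w_i),\qquad p(0)-t_i=S(w_i'),\qquad T=0.$$

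For a normalized smoothing function, this system is solvable if and only if $T_p$ has a zero in $[0,1]^d$. For $p=[\cdot]_+$ it forces $t=0$. Induction along the program then shows that all intermediate values and all new inputs vanish.

Write the equations as $E_j=0$ and put $\Sigma=\sum_jS(E_j)$. The system is equivalent to $\Sigma=0$. Call each application of $p$ in the program for $\Sigma$ a *gate*. By (4.5), $\Sigma$ is a linear combination of gate outputs only.

*Step 2: a square system.* Introduce an unknown $z_i$ for each input, a copy $z_{i'}$ of each input, and an unknown $z_j$ for the argument of each gate. For each gate, require $z_j$ to equal the appropriate linear combination of inputs and earlier gate outputs $p(z_k)$. For each input, require

$$z_{i'}=z_i,\qquad p(z_{i'})-p(z_i)+\Sigma=0.\tag{4.6}$$

We obtain a system

$$Az+Bp(z)=0\tag{4.7}$$

with square rational matrices $A,B$. Its solutions correspond bijectively to the zeros of $\Sigma$. In particular, for $p=[\cdot]_+$ its only solution is $z=0$.

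Let $D$ be the diagonal matrix with entries $1$ at the copies and $0$ elsewhere. The equation $(A+BD)z=0$ results from (4.7) by replacing each $p(z_{i'})$ by $z_{i'}$ and all other values of $p$ by $0$. Then (4.6) gives $z_{i'}=z_i=0$, and the gate equations give $z=0$. Hence $A+BD$ is nonsingular.

*Step 3: the matrix.* Put $\zeta=(I-2D)z$, $x=p(\zeta)$ and $y=p(-\zeta)$. Then

$$z=(2D-I)(y-x),\qquad p(z)=(I-D)x+Dy.$$

Thus (4.7) is equivalent to $Uy=Vx$, where

$$U=(A+BD)(2D-I),\qquad V=A(2D-I)-B(I-D).$$

The matrix $U$ is nonsingular. With $M=U^{-1}V$, system (4.7) becomes $p(-\zeta)=Mp(\zeta)$, which proves the equivalence.

Complementary nonnegative pairs are exactly the pairs $([\zeta]_+,[-\zeta]_+)$. The case $p=[\cdot]_+$ therefore shows that $M$ is an $R_0$-matrix. All steps take polynomial time. Finally, $s$ occurs only in the column of $B$ belonging to the gate $p(0)$, and it occurs affinely. Hence $U$ is independent of $s$ and $V$ is affine in $s$. □

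**Theorem 4.3.** (i) *Fix a smoothing function $p$ that is $C^3$ near $0$ with $p''(0)>0$. Deciding whether a rational $R_0$-matrix is $p$-solvable is $\exists\mathbb R$-hard. Hence so is deciding property* (E) *for $p$, for problems (4.2) and for problems (4.3).*

(ii) *Deciding whether a rational linear MPCC has property* (E) *for $p_s$ is $\exists\mathbb R$-complete.*

*Proof.* (i) By [1], it is $\exists\mathbb R$-complete to decide whether a system of equations of the forms

$$\xi_i=1,\qquad\xi_i+\xi_j=\xi_k,\qquad\xi_i\xi_j=1\tag{4.8}$$

has a solution in $[1/2,2]^d$. Relax each product equation to $|\xi_i\xi_j-1|\le\eta$, and apply Lemma 2.5 to the set of $\eta$ for which the relaxed system is solvable. By compactness, solvability for $\eta_0=2^{-2^{L^\kappa}}$ implies solvability of (4.8). Here $L$ is polynomial in the size of (4.8).

Normalize $p(0)=1$ and put $\gamma=p''(0)$. The function (4.5) satisfies $S(t)=\gamma t^2+O(|t|^3)$ and $S'(t)=2\gamma t+O(t^2)$. Consequently,

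$$R(\delta):=S(\delta+S(\delta))-S(\delta)=(2\gamma^2+o(1))\,\delta^3\qquad(\delta\downarrow0).$$

There are therefore a rational $\delta_0\in(0,1/2]$ and an integer $K$, depending only on $p$, such that for $0<\delta\le\delta_0$ and $\xi,\xi'\in[1/2,2]$,

$$S(\delta)\le\frac{\delta^2}{2\delta_0},\qquad R(\delta)\le3\gamma^2\delta^3,$$

$$\big|S(\delta\xi+\delta\xi')-S(\delta\xi-\delta\xi')-S(2\delta)-4\gamma\delta^2(\xi\xi'-1)\big|\le KR(\delta).\tag{4.9}$$

Define $\delta_{m+1}=S(\delta_m)$. Then $0<\delta_m\le2\delta_0\,2^{-2^m}$. Choose $m=L^\kappa+O(1)$ such that $\delta=\delta_m$ satisfies $\frac32K\gamma\delta\le\eta_0$.

In the variables $t_i=\delta\xi_i$, impose $\delta/2\le t_i\le2\delta$ and the scaled linear equations of (4.8). For each product equation, impose

$$|S(t_i+t_j)-S(t_i-t_j)-S(2\delta)|\le KR(\delta).$$

By (4.9), every solution of (4.8) satisfies these conditions. Conversely, they imply $|\xi_i\xi_j-1|\le\frac32K\gamma\delta\le\eta_0$, so (4.8) is solvable. The sum of the violations of these conditions is a term of polynomial size. Lemmas 4.2 and 4.1 now prove (i).

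(ii) Hardness follows from (i). By (3.1) and (3.2), the KKT conditions of (2.2) are polynomial conditions on $u$, $t$, their reciprocals and the multipliers. Repeated squaring turns them into a quadratic system of polynomial length $L$.

Let $W$ be the set of $t\in(0,1)$ for which this system is solvable. Since $t=e^{-1/(N\alpha)}$, property (E) says that $W$ contains all small positive numbers. By Lemma 2.5, this is equivalent to $2^{-2^{L^\kappa}}\in W$. A further $L^\kappa$ squarings express this by an existential sentence of polynomial length. □

**Remark 4.4.** Feasibility of a rational linear MPCC belongs to NP, since one may guess which member of each pair vanishes. Unless $\mathrm{NP}=\exists\mathbb R$, property (E) for the sigmoid has no certificates verifiable in polynomial time.

## 5 KKT Solutions for All Smoothing Functions

A two-counter machine has finitely many states and two nonnegative integer counters, which we index by $r\in\{2,3\}$. A state $q$ either halts or carries one of two instructions:

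- increase counter $r$ and go to $q'$;
- if counter $r$ is zero, go to $q'$; otherwise decrease it and go to $q''$.

By Minsky's theorem [20, Chapter 14], there is a machine for which the set $\mathcal H$ of integers $\nu\ge0$ such that it halts from state $q_0$ with counters $(\nu,0)$ is complete among the recursively enumerable sets. We fix such a machine.

As *labels* we use its states and four more symbols $Z_2,Z_3,P_2,P_3$, which record that a counter is zero or positive. We consider the following conditions on functions $\theta_\ell:[0,1]\to\mathbb R$, one for each label $\ell$. The implications are required for all $t,u\in[0,1]$.

**(A)** $\theta_{q_0}(2^{-\nu})>0$. For $r=2,3$, $\theta_{Z_r}(1)>0$ and $\theta_{P_r}(1/r)>0$. For every state $q$, $\theta_q(0)<0$.

**(B)** For each increase instruction,

$$\theta_q(t)\ge0\ \Longrightarrow\ \theta_{q'}\big(t/(5r)\big)>0.$$

For each test instruction,

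$$\begin{aligned}\theta_q(t)\ge0,\ \theta_{Z_r}(t)\ge0\ &\Longrightarrow\ \theta_{q'}(t/5)>0,\\ \theta_q(t)\ge0,\ \theta_{P_r}(t)\ge0\ &\Longrightarrow\ \theta_{q''}(rt/5)>0.\end{aligned}$$

**(C)** For every state $q$, every $\ell\in\{Z_2,Z_3,P_2,P_3\}$ and every $k\in\{2,3,5\}$, with $k\ne r$ if $\ell=Z_r$,

$$\theta_\ell(t)\ge0,\ \theta_q(u)\ge0,\ u\le t\ \Longrightarrow\ \theta_\ell(t/k)>0.$$

**Lemma 5.1.** *If continuous functions satisfy* (A)–(C), *then $\nu\in\mathcal H$. If $\nu\in\mathcal H$, then there are polynomials satisfying* (A)–(C).

*Proof.* Let the machine be in state $q_j$ with counters $(c_2,c_3)$ after $j$ steps, and put

$$t_j=2^{-c_2}3^{-c_3}5^{-j}.$$

The factors in (B) are exactly the possible ratios $t_{j+1}/t_j$. In particular, $t_{j+1}\le\frac35t_j$.

Suppose that continuous functions satisfy (A)–(C) and the machine never halts. We show by induction that $\theta_{q_j}(t_j)>0$. For $j=0$ this is part of (A), and (B) gives the step for an increase instruction.

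Suppose that $q_j$ tests counter $r$. If the counter is zero, $t_j$ is reached from $1$ by divisions allowed in (C) for $Z_r$. If it is positive, $t_j$ is reached from $1/r$ by divisions allowed for $P_r$. All intermediate values are at least $t_j$. Applying (A), and then (C) with $q=q_j$ and $u=t_j$, shows that the function of the correct test label is positive at $t_j$. Now (B) completes the induction.

Some state $q$ occurs infinitely often, and $t_j\to0$. Continuity gives $\theta_q(0)\ge0$, contradicting (A).

Conversely, let the machine halt after $m$ steps. Let $X$ be the finite set of numbers $2^{-a}3^{-b}5^{-c}\ge t_m/10$ with nonnegative integers $a,b,c$. For a state $q$, put $X_q=\{t_j:q_j=q\}$. Let $X_{Z_r}$ consist of the members of $X$ in which the prime $r$ does not occur, and put $X_{P_r}=X\setminus X_{Z_r}$.

Choose $0<\varepsilon<t_m/4$ so small that the intervals $[v-\varepsilon,v+\varepsilon]$, $v\in X$, are disjoint. Define

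$$\theta_\ell(t)=-\prod_{v\in X_\ell}\big((t-v)^2-\varepsilon^2\big).$$

Then $\theta_\ell(t)\ge0$ exactly when $\operatorname{dist}(t,X_\ell)\le\varepsilon$, and $\theta_\ell(t)>0$ exactly when this distance is less than $\varepsilon$. Condition (A) follows.

If the hypothesis of an implication in (B) holds, then $|t-t_j|\le\varepsilon$ for some $j<m$ with $q_j=q$. By disjointness, any test label in the hypothesis is the correct one for step $j$. The argument in the conclusion is therefore within $\frac35\varepsilon$ of $t_{j+1}$, and its label is $q_{j+1}$. This proves (B).

If the hypothesis of (C) holds, then $|t-v|\le\varepsilon$ for some $v\in X_\ell$, and

$$v\ge u-\varepsilon\ge t_m-2\varepsilon>t_m/2.$$

Hence $v/k\in X_\ell$, and $|t/k-v/k|<\varepsilon$. This proves (C). □

The functions $\theta_\ell$ can be stored in a smoothing function, because the sigmoid integral satisfies a functional equation whose defect is a term.

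**Theorem 5.2.** *There are rational matrices $M_0,M_1$ of some order $l_0$ such that, for every integer $\nu\ge0$, the matrix $M(\nu)=M_0+2^{-\nu}M_1$ is an $R_0$-matrix with the following properties.*

(i) *$M(\nu)$ is $p_s$-solvable.*

(ii) *If $\nu\notin\mathcal H$, then $M(\nu)$ is $p$-solvable for every smoothing function $p$.*

(iii) *If $\nu\in\mathcal H$, there is an even $C^\infty$ function $\phi$ with compact support such that, for all small $\epsilon>0$, $p=p_s+\epsilon\phi$ is a smoothing function and $M(\nu)$ is not $p$-solvable.*

*Proof.* Number the labels $1,\dots,J$. For a smoothing function with $p(0)=1$, define

$$\Delta_p(t)=p(t)+1-p\big(p(t+1)\big),\qquad\theta_\ell(t)=\Delta_p\Big(\frac{2\ell-1+t}{2J+1}\Big).\tag{5.1}$$

Each $\theta_\ell$ is continuous and is computed by a term.

An implication with hypotheses $a_1\ge0,\dots,a_k\ge0$ and conclusion $b>0$ fails exactly when $\min\{a_1,\dots,a_k,-b\}\ge0$. Every condition in (A)–(C) has this form, with $k=0$ for (A). Let $V(t,u)$ be the maximum of these finitely many minima, and put $T=|V|-V$. Then $T$ is a term, and

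$$T_p\text{ has a zero in }[0,1]^2\iff\text{the functions (5.1) violate one of (A)–(C)}.\tag{5.2}$$

The integer $\nu$ enters only through the constant $2^{-\nu}\cdot1$ in (A). Lemma 4.2 therefore gives $R_0$-matrices $M(\nu)=M_0+2^{-\nu}M_1$ that are $p$-solvable exactly when the conditions in (5.2) hold. Assertion (ii) follows from Lemma 5.1.

The normalization of $p_s$ is $p_*(t)=\log_2(1+2^t)$. It satisfies

$$p_*\big(p_*(t+1)\big)=\log_2(2+2^{t+1})=1+p_*(t).$$

Hence $\Delta_{p_*}\equiv0$. Condition (A) is then violated, which proves (i).

Let $\nu\in\mathcal H$, and take polynomials $\hat\theta_\ell$ from Lemma 5.1. The intervals $[\frac{2\ell-1}{2J+1},\frac{2\ell}{2J+1}]$ are disjoint and lie in $(0,1)$. There is thus an even $C^\infty$ function $\chi$, compactly supported in $\{0<|t|<1\}$, with

$$\chi\Big(\frac{2\ell-1+t}{2J+1}\Big)=\hat\theta_\ell(t)\qquad(0\le t\le1,\ 1\le\ell\le J).$$

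Since $p_*''>0$, the function $p=p_*+\epsilon\chi$ is a smoothing function for small $\epsilon>0$, and $p(0)=1$.

For $t\in[0,1]$, both $t+1$ and $p_*(t+1)$ lie outside the support of $\chi$. Therefore $\Delta_p=\epsilon\chi$ on $[0,1]$, and the functions (5.1) equal $\epsilon\hat\theta_\ell$. They satisfy (A)–(C), so $M(\nu)$ is not $p$-solvable. Undoing the normalization gives (iii) with $\phi(z)=(\ln2)\,\chi(z/\ln2)$. □

Call a class $\mathcal P$ of smoothing functions *rich* if, for every even $C^\infty$ function $\phi$ with compact support, it contains $p_s+\epsilon\phi$ for all small $\epsilon>0$. The class of all smoothing functions is rich, and so is every $C^k$-neighborhood of $p_s$ in it. The class of $C^\infty$ smoothing functions with log-concave $p''$ is rich as well, because $(\ln p_s'')''<0$.

**Corollary 5.3.** *Let $\mathcal P$ be rich. For rational $R_0$-matrices $M$ of order $l_0$, each of the following statements is undecidable:*

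(a) *problem (4.2) has property* (E) *for every $p\in\mathcal P$;*

(b) *problem (4.3) has property* (E) *for every $p\in\mathcal P$;*

(c) *for every $p\in\mathcal P$, the optimal values of the subproblems of (4.4) converge to the optimal value of (4.4).*

*The set of matrices for which these statements hold is not recursively enumerable. No semialgebraic condition on the entries of $M$ characterizes it.*

*Proof.* By Lemma 4.1, each statement says that $M$ is $p$-solvable for all $p\in\mathcal P$. By Theorem 5.2, this holds for $M(\nu)$ exactly when $\nu\notin\mathcal H$. The complement of $\mathcal H$ is not recursively enumerable.

A semialgebraic condition has a constant truth value on $M_0+sM_1$ for all small $s>0$. A characterization of that kind would make $\mathcal H$ finite or cofinite. □

For the class of all smoothing functions, the degree of undecidability can be determined exactly.

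**Proposition 5.4.** *The set of rational $R_0$-matrices that fail to be $p$-solvable for some smoothing function $p$ is recursively enumerable. It is therefore complete among the recursively enumerable sets.*

*Proof.* Let $\mathcal C$ be the set of functions $p(z)=\mathbb E[z-Z]_+$, where $Z$ is a symmetric integrable random variable, with the uniform distance. It contains every smoothing function, since $p'$ is then the distribution function of such a $Z$.

For an $R_0$-matrix there is $c>0$ with $\|[-z]_+-M[z]_+\|\ge c\|z\|$ for all $z$. Since $0\le p-[\cdot]_+\le p(0)$ on $\mathcal C$, every solution of (4.1) satisfies $\|z\|\le C\,p(0)$, with $C$ depending only on $M$. By compactness, the set of $p\in\mathcal C$ for which (4.1) has no solution is open.

Smoothing functions are dense in $\mathcal C$, as one sees by adding a small independent logistic variable to $Z$. The functions for which $Z$ takes finitely many rational values with rational probabilities are also dense. Hence (4.1) is unsolvable for some smoothing function if and only if it is unsolvable for one of the latter functions.

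These functions are piecewise linear and can be enumerated. For each of them, solvability of (4.1) is decided by finitely many linear programs. The $R_0$ property is decided in the same way. Completeness follows from Theorem 5.2. □

**Remark 5.5.** The obstruction in (4.2) does not depend on exact solution of the subproblems. For an $R_0$-matrix, $\|\Phi(\cdot,1)\|$ is coercive and $\Phi(x,\alpha)=\alpha\Phi(x/\alpha,1)$. If $M$ is not $p$-solvable, then $\|\Phi(x,\alpha)\|\ge c\alpha$ for all $x$ and some $c>0$, so residuals $o(\alpha)$ are unattainable too. Some restriction on the tolerance is necessary, because every feasible point of (1.1) satisfies $\|\Phi\|_\infty\le\alpha p(0)$.

## 6 Conclusions

A strict local minimizer satisfying MPCC-MFCQ is approached by KKT solutions for every smoothing function. If MPCC-MFCQ is weakened to MPCC-ACQ, existence for every smoothing function becomes undecidable. The same happens if strictness is dropped, even under MPCC-LICQ. No algorithmically checkable assumption on the original problem is therefore both necessary and sufficient for the whole class of smoothing methods.

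For the sigmoid integral and rational linear data, existence is decidable and $\exists\mathbb R$-complete. When the smoothed feasible sets are nonempty for small $\alpha$, they converge at a linear rate, possibly to a proper part of the original feasible set.

The negative results are worst-case statements about smoothing by equations. They do not apply to relaxations that contain the original feasible set. We have not tried to minimize $l_0$, and the smallest order at which undecidability occurs remains open.
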